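\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\Err}{\mathcal{E}}

\title[Two-sided results on operators of convolution type]{Two-Sided Approximation Results with Absolute Constants on Neural Network Operators of Convolution Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the basic, Kantorovich and quadrature neural network operators of convolution type generated by the symmetrized, $q$-deformed and parametrized $B$-generalized logistic function. For every $f\in L_p(\R)$, $1\le p\le\infty$, we prove that the error of approximation lies between $1/170$ and $100$ times an explicit quantity built from finite differences of $f$. The same two constants serve for all values of the parameters and for all finite compositions of the operators. We also study the converse inequality with the second modulus of smoothness, taken at the standard deviation of the kernel. We find the exact order of its best constant for the iterates of the basic operator, and for arbitrary compositions with $|\ln q|$ bounded. For the $r$-th iterate of a Kantorovich operator with fixed parameters, this constant is bounded in $r$ if $1<p<\infty$ and grows like $\ln r$ if $p=1$ or $p=\infty$.
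\end{abstract}

\maketitle

\section{Introduction and Motivation}

A neural network builds complicated functions from shifted and dilated copies of one activation function. Its designer chooses the shape of this function, the resolution of each layer and the number of layers. An error estimate is most useful when it shows how all of these choices affect the result.

Cybenko \cite{Cy} proved that sigmoidal networks are dense among continuous functions on a cube. Cardaliaguet and Euvrard \cite{CE} gave explicit network operators, and Anastassiou \cite{An97} estimated their rate of convergence. Operators of convolution type with a logistic activation were studied in \cite{An24}. Arif and Yurdakadim \cite{AY} extended them to an activation with three parameters $q,\beta>0$ and $B>1$. For their basic operator $\A_n$, for bounded continuous $f$, and for $0<\alpha<1$ with $n^{1-\alpha}>2$, they proved
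\begin{equation}\label{old}
\|\A_nf-f\|_\infty\le\omega\Big(f,\frac1{n^\alpha}\Big)+\frac{2(q+1/q)\|f\|_\infty}{B^{\beta(n^{1-\alpha}-1)}}
\end{equation}
\cite[Theorem 2]{AY}. They obtained similar bounds for the Kantorovich and quadrature variants (Theorems 3 and 4) and for differentiable functions (Theorems 10--12). They bounded the error of a composition by the sum of the errors of its factors (Theorems 14 and 15). Their later paper \cite{AY2} gives estimates of the same form for the half hyperbolic tangent, whose kernel is the case $B=e$. Iterates of discrete network operators have recently been studied in \cite{AR,He}.

For the dilates of one fixed kernel, two-sided estimates belong to a well developed theory; see Ditzian and Ivanov \cite{DI}, Trigub and Belinsky \cite{TB} and Draganov \cite{Dr}. Kolomoitsev \cite{Ko} has recent results of this kind for Kantorovich-type sampling operators. In that theory the constants depend on the kernel. Here the kernel changes with the parameters and with each new layer. It splits into two distant bumps when $|\ln q|$ is large, and under Kantorovich iteration its mean grows faster than its width.

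In this paper we determine the error of each individual function up to numerical constants. For the basic operator, Theorem \ref{main} gives
\begin{equation}\label{new}
\frac{1}{100}\|\A_nf-f\|_p\le\tfrac12\|\delta_b^2f+\delta_\sigma^2f\|_p+\omega_3(f,\sigma)_p\le170\,\|\A_nf-f\|_p
\end{equation}
for all $n,q,\beta,B$ and all $f\in L_p(\R)$, $1\le p\le\infty$. Here $\delta_h^2$ is the central second difference, $\omega_3$ is the third modulus of smoothness, and
\[
b=\frac{|\ln q|}{n\beta\ln B},\qquad \sigma^2=\frac1{3n^2}\Big(1+\frac{\pi^2}{(\beta\ln B)^2}\Big).
\]
Thus no upper bound for this error, including \eqref{old}, can improve on \eqref{new} by more than an absolute factor. The corresponding inequality holds, with the same constants, for the other two operators and for every finite composition, even when each layer has its own type, index and parameters (Theorem \ref{comp}).

The two differences in \eqref{new} stand inside one norm. We show that the exact order of the cost of separating them is
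\[
\min\{p^*,\ln(2+b/\sigma)\},\qquad p^*=\max\{p,\,p/(p-1)\},
\]
and that the drift of the Kantorovich iterates causes a loss of the same kind (Theorems \ref{sep} and \ref{sharp}). All our results concern norms, so the pointwise Taylor expansions of \cite{AY} are not addressed. We do not claim that $100$ and $170$ are optimal.

Several of our tools are borrowed. Smoothing by high iterates is used for converse inequalities in \cite{DI} and by Knoop and Zhou \cite{KZ}. The auxiliary operator in Theorem \ref{kernel} is the zero bias transform of Goldstein and Reinert \cite{GR}. The Poisson process argument in Theorem \ref{sep} is due to Krylov and Priola \cite{KP}. The test functions in Theorem \ref{sharp} transplant to the line the classical examples showing that the Laplacian does not control second derivatives in the uniform norm; see \cite{dLM}, and \cite{Or} for $L_1$. A related logarithmic factor is known in discrete maximal regularity \cite{KLL}.

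\section{Preliminaries}

For $q,\beta>0$ and $B>1$, the activation function and the kernels of \cite{AY} are
\[
\nu_{q,\beta}(x)=\frac1{1+qB^{-\beta x}},\qquad
G_{q,\beta}(x)=\frac{\nu_{q,\beta}(x+1)-\nu_{q,\beta}(x-1)}2,\qquad
\Psi=\frac{G_{q,\beta}+G_{1/q,\beta}}2 .
\]
Put $\lambda=\beta\ln B$. We use the following independent random variables:
\begin{itemize}
\item $U$ is uniform on $[-1,1]$, so $\E U^2=1/3$ and $\E U^4=1/5$;
\item $\Lambda$ has distribution function $1/(1+e^{-x})$, so $\E\Lambda^2=\pi^2/3$ and $\E\Lambda^4=7\pi^4/15$;
\item $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ take the values $\pm1$ with probability $1/2$ each;
\item $\gamma$ is standard normal.
\end{itemize}
The function $\nu_{q,\beta}$ is the distribution function of $(\Lambda+\ln q)/\lambda$. Hence $G_{q,\beta}$ is the density of $U+(\Lambda+\ln q)/\lambda$, and
\begin{equation}\label{law}
\Psi\ \text{ is the density of }\ U+\frac{\Lambda}{\lambda}+\frac{|\ln q|}{\lambda}\,\varepsilon .
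\end{equation}

Throughout, $1\le p\le\infty$, $L_p=L_p(\R)$, and $W_p^k$ is the Sobolev space. The case $p=\infty$ includes all bounded continuous functions. We put $p^*=\infty$ for $p=1,\infty$. The letters $C,c$ denote positive absolute constants. The sign $\asymp$ denotes a two-sided inequality whose constants depend only on the quantities shown as subscripts.

By a convolution operator we mean convolution with a finite signed measure, and $\|\cdot\|$ is its norm on $L_p$. Such operators commute with each other and with $\partial=d/dx$. For a random variable $X$ let
\[
M_Xf(x)=\E f(x+X).
\]
Then $\|M_X\|\le1$, and $M_XM_{X'}=M_{X+X'}$ for independent $X,X'$. We write
\begin{gather*}
\Delta_hf=f(\cdot+h)-f,\qquad \delta_h^2f=f(\cdot+h)-2f+f(\cdot-h),\\
\omega_k(f,t)_p=\sup_{|h|\le t}\|\Delta_h^kf\|_p .
\end{gather*}
We need four standard facts.

\emph{Taylor's formula.} For $g\in W_p^k$ we have $\omega_k(g,t)_p\le t^k\|g^{(k)}\|_p$ and
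\begin{equation}\label{taylor}
\Big\|M_Xg-\sum_{i<k}\frac{\E X^i}{i!}g^{(i)}\Big\|_p\le\frac{\E|X|^k}{k!}\|g^{(k)}\|_p .
\end{equation}

\emph{Steklov means.} For $f\in L_p$ and $t>0$ there is $g\in W_p^k$ with
\begin{equation}\label{steklov}
\|f-g\|_p\le\omega_k(f,t)_p,\qquad
t^k\|g^{(k)}\|_p\le\sum_{i=1}^k\binom ki\Big(\frac ki\Big)^k\omega_k(f,t)_p .
\end{equation}
Indeed, let $\Theta$ be a sum of $k$ independent variables uniform on $[0,t/k]$, and take $g=\sum_{i=1}^k(-1)^{i+1}\binom kiM_{i\Theta}f$. Then $f-g=(-1)^k\E\Delta_\Theta^kf$ and $\partial^kM_{i\Theta}=(it/k)^{-k}\Delta_{it/k}^k$. For $k=3$ the sum in \eqref{steklov} equals $92.125$.

\emph{Log-concave densities.} Convolutions of log-concave densities are log-concave \cite{Pr}. If $X$ has an even log-concave density $\varphi$ and $\E X^2=t^2$, then $M_X$ maps $L_p$ into $W_p^1$ and
\begin{equation}\label{lc}
\|\partial M_X\|\le2\varphi(0)\le\sqrt2/t .
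\end{equation}
The first inequality holds because the total variation of $\varphi$ is $2\varphi(0)$. The second is due to Hensley \cite{Hen}. To see it, compare $\varphi$ with the density $\psi(x)=\varphi(0)e^{-2\varphi(0)|x|}$. On $[0,\infty)$ the function $\ln(\varphi/\psi)$ is concave and vanishes at $0$. So $(x^2-x_0^2)(\varphi-\psi)\le0$ for some $x_0$, and integration gives $t^2\le1/(2\varphi(0)^2)$.

\emph{The heat equation.} Let $H_t=M_{\sqrt t\gamma}$ and $u(t,\cdot)=\int_0^tH_{t-y}F(y,\cdot)\,dy$. For $1<p<\infty$ and $N>0$,
\begin{equation}\label{heat}
\|u_{xx}\|_{L_p((0,N)\times\R)}\le Cp^*\|F\|_{L_p((0,N)\times\R)} .
\end{equation}
This is the parabolic Calder\'on--Zygmund inequality; see \cite{FR} and \cite[Chapter I]{St}. The translation invariant map $F\mapsto u_{xx}$ is bounded on $L_2$ and of weak type $(1,1)$, so interpolation and duality give the constant $Cp^*$.

\section{Main Results}

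Let $n\in\N$, and let $w_1,\dots,w_d\ge0$ have sum $1$. The basic, Kantorovich and quadrature operators of \cite{AY} are
\begin{align*}
\A_nf(x)&=\int_{\R}f\Big(\frac vn\Big)\Psi(nx-v)\,dv,\\
\A_n^*f(x)&=n\int_{\R}\Big(\int_0^{1/n}f\Big(h+\frac vn\Big)dh\Big)\Psi(nx-v)\,dv,\\
\overline{\A}_nf(x)&=\int_{\R}\sum_{i=1}^dw_if\Big(\frac vn+\frac i{nd}\Big)\Psi(nx-v)\,dv .
\end{align*}
Let $V$ be independent of the variables above. For $\A_n$ take $V=0$, for $\A_n^*$ let $V$ be uniform on $[0,1]$, and for $\overline{\A}_n$ let $V=i/d$ with probability $w_i$. By \eqref{law} and the symmetry of $\Psi$, each operator equals $M_{Y+Z}$, where
\[
Y=\frac1n\Big(U+\frac\Lambda\lambda+V-\E V\Big),\qquad Z=m+b\varepsilon,
\]
and
\begin{equation}\label{data}
m=\frac{\E V}n,\qquad b=\frac{|\ln q|}{\lambda n},\qquad
\sigma^2=\E Y^2=\frac1{n^2}\Big(\frac13+\frac{\pi^2}{3\lambda^2}+\operatorname{Var}V\Big).
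\end{equation}

We treat the three operators and their iterates together. Call $T$ \emph{admissible} if it is given as $T=M_{Y+Z}$ with independent $Y,Z$ such that:
\begin{itemize}
\item[(A1)] $\E Y=0$, $0<\sigma^2:=\E Y^2<\infty$ and $\E Y^4\le5\sigma^4$;
\item[(A2)] $Y=Y_0+Y_1$ with independent terms, where $Y_0$ has an even log-concave density and $\E Y_0^2\ge\sigma^2/2$;
\item[(A3)] $Z=m+b_1\varepsilon_1+\dots+b_r\varepsilon_r$ with $m,b_1,\dots,b_r\ge0$.
\end{itemize}
For such an operator we put
\[
b=\max_jb_j,\qquad \eta^2=\sum_jb_j^2,\qquad s^2=\sigma^2+\eta^2 .
\]
Thus $Y+Z$ has mean $m$ and standard deviation $s$.

\begin{proposition}\label{adm}
The operators $\A_n,\A_n^*,\overline{\A}_n$ are admissible, with the data \eqref{data}. A product of admissible operators is admissible. Its numbers $m,\sigma^2,s^2$ are the sums of those of the factors, and its number $b$ is the largest of those of the factors.
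\end{proposition}

\begin{proof}
For independent centered variables,
\[
\E(X+X')^4=\E X^4+6\,\E X^2\,\E X'^2+\E X'^4 .
\]
So the property $\E X^4\le5(\E X^2)^2$ passes to independent centered sums. Log-concavity and evenness also pass to such sums, and this proves the statement on products.

The variable $\Lambda$ has this moment property. Put $z=\operatorname{Var}V\le1/4$. Since $|V-\E V|\le1$,
\[
\E(U+V-\E V)^4\le\tfrac15+3z\le5(\tfrac13+z)^2 .
\]
This gives (A1). For (A2) take $Y_0=(U+\Lambda/\lambda)/n$ and note that $z<1/3$.
\end{proof}

Our first theorem measures how fast the powers of $T$ smooth a function. It takes the place of the tail estimate used in \cite{AY}.

\begin{theorem}\label{kernel}
If $T$ is admissible, $k\in\N$ and $h\in\R$, then
\begin{align}
\|\partial T^k\|&\le\frac2{\sigma\sqrt k},\label{k1}\\
\|\Delta_hT^k\|&\le\frac1{\sqrt k}\Big(\frac{3|h|}s+\frac{4b}\sigma\Big),\label{k2}\\
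\|\partial T^{2k}\|&\le\frac3{s\sqrt k}+\frac{4b}{\sigma^2k}.\label{k3}
\end{align}
\end{theorem}

\begin{proof}
The operator $T^k$ is admissible, with $\sigma\sqrt k,s\sqrt k,b$ in place of $\sigma,s,b$. So we may take $k=1$. Write $T=DP$ with $D=M_Z$ and $P=M_Y$. By (A2) and \eqref{lc}, $\|\partial P\|\le2/\sigma$, which proves \eqref{k1}. If $\sigma^2\ge s^2/2$, then $2/\sigma\le3/s$ and the other two bounds follow.

Suppose now that $\eta^2>s^2/2$. With $U$ independent of $\varepsilon_1,\dots,\varepsilon_r$, define
\[
\widetilde D=\sum_{j=1}^r\frac{b_j^2}{\eta^2}\,M_{Z-b_j\varepsilon_j+b_jU}.
\]
Since $b_j^2\,\partial M_{b_jU}g=\E[b_j\varepsilon_j\,g(\cdot+b_j\varepsilon_j)]$, we have
\[
\eta^2\,\partial\widetilde Dg=\E[(Z-m)\,g(\cdot+Z)],
\]
and so $\|\partial\widetilde D\|\le1/\eta\le3/s$. Since $\E|\varepsilon_j-U|=1$, we also have $\|(D-\widetilde D)g\|_p\le b\|g'\|_p$. Therefore
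\[
\|\Delta_hT\|\le|h|\,\|\partial\widetilde D\|+2b\|\partial P\|,\qquad
\|\partial T^2\|\le\|\partial DP^2\|\le\|\partial\widetilde D\|+b\|\partial P\|^2 .
\]
These give \eqref{k2} and \eqref{k3}.
\end{proof}

The next proposition compares an averaging operator with a difference operator.

\begin{proposition}\label{repl}
Let $X,Z$ be independent, with $\E X=0$, $\E X^2=t^2>0$ and $\E X^4\le5t^4$. Put
\[
T=M_{X+Z},\qquad J=M_Z-I+\tfrac12\delta_t^2,\qquad R=(I-\tfrac12\delta_t^2)M_X-I .
\]
Then, for $f\in L_p$ and $g\in W_p^3$,
\begin{gather}
\|Tf-f\|_p\le\|Jf\|_p+\|Rf\|_p,\qquad \|Jf\|_p\le3\|Tf-f\|_p+\|Rf\|_p,\label{r1}\\
\|R\|\le4,\qquad \|Rg\|_p\le1.04\,t^3\|g'''\|_p,\qquad \|Rf\|_p\le100\,\omega_3(f,t)_p .\label{r2}
\end{gather}
\end{proposition}

\begin{proof}
Expanding the products shows that
\[
T-I=M_XJ+R,\qquad J=(I-\tfrac12\delta_t^2)(T-I)-M_ZR .
\]
As $\|I-\frac12\delta_t^2\|\le3$, we obtain \eqref{r1} and $\|R\|\le4$. Next,
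\[
R=(M_X-M_{t\varepsilon})-\tfrac12\delta_t^2(M_X-I).
\]
The variables $X$ and $t\varepsilon$ have the same first two moments. Also $\E|X|\le t$ and $\E|X|^3\le\sqrt5\,t^3$. By \eqref{taylor},
\[
\|Rg\|_p\le\Big(\frac{\sqrt5+1}6+\frac12\Big)t^3\|g'''\|_p\le1.04\,t^3\|g'''\|_p .
\]
The last bound in \eqref{r2} follows from \eqref{steklov}, since $4+1.04\cdot92.125<100$.
\end{proof}

For a random variable $Z$, which may be a constant, define
\[
\Omega_Z(f,t)_p=\big\|M_Zf-f+\tfrac12\delta_t^2f\big\|_p+\omega_3(f,t)_p .
\]
We can now state our main theorem.

\begin{theorem}\label{main}
For every admissible $T$ and every $f\in L_p$, $1\le p\le\infty$,
\begin{equation}\label{mainineq}
\frac1{170}\,\Omega_Z(f,\sigma)_p\le\|Tf-f\|_p\le100\,\Omega_Z(f,\sigma)_p .
\end{equation}
In particular, this holds for $T=\A_n,\A_n^*,\overline{\A}_n$, for all $n\in\N$, $q,\beta>0$, $B>1$ and all weights. In these cases $m,b,\sigma$ are given by \eqref{data} and
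\[
\Omega_Z(f,\sigma)_p=\Big\|\frac{f(\cdot+m+b)+f(\cdot+m-b)}2-f+\frac12\delta_\sigma^2f\Big\|_p+\omega_3(f,\sigma)_p .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Proposition \ref{repl} with $X=Y$ and $t=\sigma$.

For the lower bound put $\Err=\|Tf-f\|_p$ and start from
\begin{equation}\label{tel}
f=\sum_{k=0}^{N-1}T^k(f-Tf)+T^Nf .
\end{equation}
Let $S$ be a convolution operator. The numbers $\|ST^k\|$ do not increase with $k$. If their sum is finite, then $ST^Nf\to0$. Hence
\begin{equation}\label{series}
\|Sf\|_p\le\Err\sum_{k\ge0}\|ST^k\|\le3\Err\sum_{i\ge0}\|ST^{3i}\| .
\end{equation}
Suppose that $\|S\|\le c_0$ and that $\|Sg\|_p\le c_1\sigma^3\|g'''\|_p$ on $W_p^3$. For $i\ge1$, \eqref{k1} gives
\[
\|ST^{3i}\|\le c_1\sigma^3\|\partial T^i\|^3\le8c_1i^{-3/2}.
\]
Since $24\sum_{i\ge1}i^{-3/2}<63$, it follows that
\begin{equation}\label{key}
\|Sf\|_p\le(3c_0+63c_1)\,\Err .
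\end{equation}

For $S=\Delta_h^3$ with $|h|\le\sigma$ we may take $c_0=8$ and $c_1=1$. Thus $\omega_3(f,\sigma)_p\le87\Err$. For the operator $R$ of Proposition \ref{repl} we may take $c_0=4$ and $c_1=1.04$. Thus $\|Rf\|_p\le78\Err$, and \eqref{r1} gives $\|Jf\|_p\le81\Err$. Altogether $\Omega_Z(f,\sigma)_p\le168\Err$.
\end{proof}

The shifts $\pm b_j$ can be absorbed into the step of the second difference. This leads to the simpler quantity
\[
\Omega_m(f,s)_p=\|\Delta_mf+\tfrac12\delta_s^2f\|_p+\omega_3(f,s)_p .
\]

\begin{theorem}\label{four}
For every admissible $T$ and every $f\in L_p$, $1\le p\le\infty$,
\[
\frac1{100}\|Tf-f\|_p\le\Omega_m(f,s)_p\le C\Big(1+\frac{b^2}{\sigma^2}\Big)\|Tf-f\|_p .
\]
\end{theorem}

\begin{proof}
As in Proposition \ref{adm}, the variable $X=Y+Z-m$ satisfies $\E X^4\le5s^4$. Apply Proposition \ref{repl} to $X$ and the constant $m$. This gives the left inequality, and also
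\[
\Omega_m(f,s)_p\le3\|Tf-f\|_p+101\,\omega_3(f,s)_p .
\]
Let $|h|\le s$ and $\theta=3+4b/\sigma$. We have $\|\Delta_h^3T^{3i}\|\le8$ for $i\le\theta^2$, and $\|\Delta_h^3T^{3i}\|\le\theta^3i^{-3/2}$ for $i>\theta^2$ by \eqref{k2}. The sum over $i$ is at most $C\theta^2$. So \eqref{series} gives $\omega_3(f,s)_p\le C\theta^2\|Tf-f\|_p$.
\end{proof}

We now separate the two differences and pass to the classical second modulus. Put
\[
\kappa_p(x)=\min\{p^*,\ln(2+x)\},\qquad x\ge0 .
\]

\begin{theorem}\label{sep}
Let $T$ be admissible, $f\in L_p$, $1\le p\le\infty$, and $\Err=\|Tf-f\|_p$. Then
\begin{itemize}
\item[(i)] $\displaystyle\frac{\Err}{250}\le\|M_Zf-f\|_p+\omega_2(f,\sigma)_p\le C\,\kappa_p\Big(\frac{m+b}\sigma\Big)\Err$,
\item[(ii)] $\displaystyle\frac{\Err}{250}\le\|\Delta_mf\|_p+\omega_2(f,s)_p\le C\Big(1+\frac{b^2}{\sigma^2}\Big)\kappa_p\Big(\frac ms\Big)\Err$.
\end{itemize}
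\end{theorem}

\begin{proof}
The left inequalities follow from Theorems \ref{main} and \ref{four}, because $\omega_3\le2\omega_2$.

The right inequality in (ii) follows from the one in (i). Indeed, $W=M_{s\gamma+m}$ is admissible with $Y=s\gamma$ and $Z=m$. Part (i) and Theorem \ref{main}, applied to $W$, give
\[
\|\Delta_mf\|_p+\omega_2(f,s)_p\le C\kappa_p(m/s)\,\Omega_m(f,s)_p ,
\]
and it remains to use Theorem \ref{four} for $T$.

In (i) we have $\|M_Zf-f\|_p\le170\Err+\frac12\omega_2(f,\sigma)_p$, so it is enough to estimate $\omega_2(f,\sigma)_p$. After a dilation we may assume that $\sigma=1$.

\emph{Step 1: the logarithmic bound.} Let $\tau^2=m^2+s^2\ge1$, $N=\lceil\tau^2\rceil$ and $g=T^{4N}f$. By \eqref{series} with $S=\partial^3T^{4N}$, and by \eqref{k1},
\[
\|g'''\|_p\le24\,\Err\sum_{i\ge N}i^{-3/2}\le C\Err/\tau .
\]
The variable $Y+Z$ has mean $m$, second moment $\tau^2$ and third absolute moment at most $C\tau^3$. Also $\|Tg-g\|_p\le\Err$. By \eqref{taylor}, the function $\psi=mg'+\frac{\tau^2}2g''$ satisfies
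\[
\|\psi\|_p\le\Err+C\tau^3\|g'''\|_p\le C\tau^2\Err .
\]
If $m>0$, then, since $g'$ is bounded,
\[
g'(x)=\frac2{\tau^2}\int_0^\infty e^{-2my/\tau^2}\psi(x-y)\,dy .
\]
Hence $m\|g'\|_p\le\|\psi\|_p$, which is also true for $m=0$. It follows that $\frac{\tau^2}2\|g''\|_p\le2\|\psi\|_p$, and so $\|g''\|_p\le C\Err$.

Let $|h|\le1$. Apply $\Delta_h^2$ to \eqref{tel}, with $4N$ in place of $N$, and group the terms in fours. Since $\|\Delta_h^2T^{4i}\|\le\|\partial T^{2i}\|^2$ for $i\ge1$, we get
\[
\|\Delta_h^2f\|_p\le\|g''\|_p+16\Err+4\Err\sum_{i=1}^N\|\partial T^{2i}\|^2 .
\]
Use \eqref{k1} for $i\le1+b^2$ and \eqref{k3} for larger $i$. The last sum is then at most
\[
\sum_{i\le1+b^2}\frac2i+\frac{18}{s^2}\sum_{i\le N}\frac1i+32b^2\sum_{i>1+b^2}\frac1{i^2}
\le C\ln(2+b)+\frac{18(1+\ln N)}{s^2}.
\]
Here $s\ge1$ and $N\le2s^2(1+m)^2$, so the last fraction is at most $C\ln(2+m)$. Thus $\omega_2(f,1)_p\le C\ln(2+m+b)\,\Err$.

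\emph{Step 2: the bound by $p^*$.} Let $1<p<\infty$. This time take $g$ from \eqref{steklov} with $k=3$ and $t=1$. Put $J=M_Z-I+\frac12\delta_1^2$ and
\[
\psi=g-M_Zg-\tfrac12g''=-Jg+\tfrac12(\delta_1^2g-g'')\in W_p^1 .
\]
By \eqref{taylor}, \eqref{steklov} and Theorem \ref{main},
\[
\|\psi\|_p\le\|Jf\|_p+4\|f-g\|_p+\tfrac16\|g'''\|_p\le C\Err .
\]

We follow the method of \cite{KP}. Let $(X_t)$ be a compound Poisson process of rate one whose jumps are distributed as $Z$. Then $Q_t=H_tM_{X_t}$ is a strongly continuous semigroup on $L_p$. Its generator is $\frac12\partial^2+M_Z-I$, with domain $W_p^2$. Hence
\[
g-Q_tg=\int_0^tQ_{t-y}\psi\,dy .
\]
For each path, let $u$ be the function in \eqref{heat} that corresponds to $F(y,x)=\psi(x-X_y)$. As $X_t-X_y$ is distributed as $X_{t-y}$,
\[
\E\,u(t,\cdot+X_t)=\int_0^tQ_{t-y}\psi\,dy=g-Q_tg .
\]
We may differentiate twice in $x$ under the integral and the expectation, because $\|\partial^2H_y\psi\|_p\le\sqrt{2/y}\,\|\psi'\|_p$ by \eqref{lc}. Jensen's inequality and \eqref{heat} now give
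\[
\int_0^N\|g''-Q_tg''\|_p^p\,dt\le\E\int_0^N\|u_{xx}(t,\cdot)\|_p^p\,dt\le(Cp^*)^pN\|\psi\|_p^p .
\]
Also $\|Q_tg''\|_p\le\sqrt{2/t}\,\|g'\|_p\to0$ as $t\to\infty$. Dividing by $N$ and letting $N\to\infty$, we obtain $\|g''\|_p\le Cp^*\Err$. Finally,
\[
\omega_2(f,1)_p\le4\|f-g\|_p+\|g''\|_p\le Cp^*\Err . \qedhere
\]
\end{proof}

\begin{remark}
For each of the three operators, \eqref{data} gives
\begin{equation}\label{ratio}
m\le\sqrt3\,\sigma,\qquad \frac{b^2}{\sigma^2}\le\frac{3\ln^2q}{\lambda^2+\pi^2}.
\end{equation}
We also have $\omega_1(f,m)_p\le\|\Delta_mf\|_p+C\omega_2(f,m)_p$. This follows from \eqref{steklov} with $k=2$ and from $m\|g'\|_p\le\|\Delta_mg\|_p+\frac{m^2}2\|g''\|_p$. So for fixed parameters and weights, Theorem \ref{sep}(ii) shows that the error of $\A_n$ is equivalent to $\omega_2(f,1/n)_p$. The errors of $\A_n^*$ and $\overline{\A}_n$ are equivalent to $\omega_1(f,1/n)_p$. The exponent $\alpha$, the additive term and the restriction on $n$ in \eqref{old} all disappear. These fixed-kernel consequences are of the classical type found in \cite{DI,Dr,TB}; our contribution is the uniformity in the kernel.
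\end{remark}

\begin{remark}
The term $\omega_3$ cannot be dropped from Theorem \ref{main}. For $\A_n$ with $q=1$ and $p=\infty$, the function $f(x)=\cos(2\pi x/\sigma)$ annihilates the first term of $\Omega_Z$, although $\A_nf\ne f$. We also note that $(Tf)^{(k)}=T(f^{(k)})$ for $f\in W_p^k$. Thus Theorems \ref{main}--\ref{sep} apply to the approximation of derivatives, with the same constants.
\end{remark}

\section{Iterated Operators of Convolution Type}

In this section $T=T_1T_2\cdots T_r$, where each $T_j$ is a basic, Kantorovich or quadrature operator. Each factor has its own index $n_j$, parameters $q_j,\beta_j,B_j$ and weights. Let $m_j,b_j,\sigma_j$ be its data from \eqref{data}. By Proposition \ref{adm}, $T$ is admissible with
\[
m=\sum_jm_j,\qquad \sigma^2=\sum_j\sigma_j^2,\qquad s^2=\sum_j(\sigma_j^2+b_j^2),\qquad b=\max_jb_j,
\]
and
\[
M_Zf(x)=2^{-r}\sum_{\pm}f(x+m\pm b_1\pm\dots\pm b_r).
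\]

\begin{theorem}\label{comp}
Let $T$ be any such composition, and let $f\in L_p$, $1\le p\le\infty$. Then \eqref{mainineq} holds. If moreover $|\ln q_j|\le K$ for all $j$, then:
\begin{itemize}
\item[(i)] $\|Tf-f\|_p\asymp_K\|\Delta_mf+\frac12\delta_s^2f\|_p+\omega_3(f,s)_p$;
\item[(ii)] $\|Tf-f\|_p\asymp_{K,p}\|\Delta_mf\|_p+\omega_2(f,s)_p$, provided that $1<p<\infty$;
\item[(iii)] $\|Tf-f\|_p\asymp_K\omega_2(f,s)_p$, provided that all the factors are basic.
\end{itemize}
\end{theorem}

\begin{proof}
The first claim is Theorem \ref{main}. By \eqref{ratio}, $b^2/\sigma^2\le\max_jb_j^2/\sigma_j^2\le3K^2/\pi^2$. So (i) follows from Theorem \ref{four}. Parts (ii) and (iii) follow from Theorem \ref{sep}(ii), with $m=0$ in (iii).
\end{proof}

\begin{remark}
For a fixed activation function, part (iii) gives
\[
\|\A_{k_r}\cdots\A_{k_1}f-f\|_p\asymp_{q,\beta,B}\omega_2\Big(f,\sqrt{k_1^{-2}+\dots+k_r^{-2}}\Big)_p
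\]
for all $r$ and all $k_1,\dots,k_r$. In particular, the error of $\A_n^r$ has the exact order $\omega_2(f,\sqrt r/n)_p$. The bound in \cite[Theorem 14]{AY} is $r$ times the right side of \eqref{old}.
\end{remark}

We next show that each of the factors in Theorem \ref{sep} is needed. Let $\Gamma_p(T,t)$ be the least $\Gamma$ such that
\[
\omega_2(f,t)_p\le\Gamma\,\|Tf-f\|_p\qquad\text{for all }f\in L_p .
\]

\begin{theorem}\label{sharp}
Let $1\le p\le\infty$.
\begin{itemize}
\item[(i)] Let $T=\A_n^r$ with arbitrary $n,r,q,\beta,B$, so that $b^2/\sigma^2=3\ln^2q/(r(\lambda^2+\pi^2))$. Then, with absolute constants,
\[
\Gamma_p(T,\sigma)\asymp\kappa_p(b/\sigma),\qquad \Gamma_p(T,s)\asymp1+b^2/\sigma^2 .
\]
\item[(ii)] Every composition $T$ satisfies $\Gamma_p(T,s)\ge c\,\kappa_p(m/s)$. If $|\ln q_j|\le K$ for all $j$, then $\Gamma_p(T,s)\asymp_K\kappa_p(m/s)$.
\end{itemize}
\end{theorem}

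\begin{proof}
The upper bounds are contained in Theorem \ref{sep}. We prove the lower bounds.

\emph{Step 1: two reductions.} If $f$ is the indicator function of $[0,t/2]$, then $\|\Delta_t^2f\|_p\ge2\|f\|_p\ge\|Tf-f\|_p$. Hence $\Gamma_p(T,t)\ge1$.

Let $p'$ be the conjugate exponent. We claim that
\begin{equation}\label{dual}
\Gamma_{p'}(T,t)\le2\,\Gamma_p(T,t).
\end{equation}
Every convolution operator is symmetric for the pairing $[f,\psi]=\int f(x)\psi(-x)\,dx$. Take $f\in L_{p'}$, $\psi\in L_p$ and $|h|\le t$, and put $g=\sum_{k<N}T^k\psi$. Then $\|g-Tg\|_p\le2\|\psi\|_p$, and so
\[
\big|[\Delta_h^2f-\Delta_h^2T^Nf,\psi]\big|=\big|[f-Tf,\Delta_h^2g]\big|\le2\,\Gamma_p(T,t)\,\|f-Tf\|_{p'}\|\psi\|_p .
\]
Since $\|\Delta_h^2T^N\|\to0$ by \eqref{k1}, this proves \eqref{dual}. For the lower bounds that involve $\kappa_p$, we may therefore assume that $2\le p\le\infty$. Then $p^*=p$.

\emph{Step 2: the lower bounds with $\kappa_p$.} In (i) dilate so that $\sigma=1$, and in (ii) so that $s=1$. We treat the two cases together, with the following notation:
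\[
\begin{array}{lllll}
\text{(i)}&k=2,&\ell=b,&\rho=\sqrt r,&\xi=(\varepsilon_1+\dots+\varepsilon_r)/\sqrt r;\\[2pt]
\text{(ii)}&k=1,&\ell=m,&\rho=1,&\xi=1.
\end{array}
\]
In both cases $\rho\xi$ is an integer, $\E\xi^i=0$ for $0<i<k$, $\E\xi^k=1$ and $\E|\xi|^{k+1}\le3$. Put $X=\ell\rho\xi$. Theorem \ref{main} in case (i), and Theorem \ref{four} in case (ii), give $\|Tf-f\|_p\le100\,\Omega_X(f,1)_p$. So for $f\in W_p^3$,
\begin{equation}\label{test}
\|Tf-f\|_p\le C\big(\|M_Xf-f+\tfrac12f''\|_p+\|f'''\|_p\big).
\end{equation}
If $\ell<4$, the bound $\Gamma_p\ge1$ suffices. Otherwise let $N$ be the integer part of $\min\{p,\log_2\ell-1\}$. Then $1\le N\le p$, $2^{N+1}\le\ell$ and $N\ge c\,\kappa_p(\ell)$.

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define
\[
\Phi(u,y)=(u^2-y^k)\chi(u)\chi(y),\qquad
F(u,y)=\sum_{i=0}^{N-1}4^i\,\Phi(2^{-i}u,4^{-i/k}y).
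\]
Let $\Pi_i=\{|u|\le2^i,\ |y|\le4^{i/k}\}$. Then $F$ vanishes outside $\Pi_N$, and $F=N(u^2-y^k)$ on $\Pi_0$.

The operator $\mathcal D=\frac12\partial_u^2+\frac1{k!}\partial_y^k$ annihilates $u^2-y^k$. It sends the $i$-th term of $F$ to $(\mathcal D\Phi)(2^{-i}u,4^{-i/k}y)$, which vanishes outside $\Pi_{i+1}\setminus\Pi_i$. These sets are disjoint. Moreover, the derivatives $\partial_u^3$ and $\partial_y^{k+1}$ of the $i$-th term are bounded by $C2^{-i}$. Consequently
\begin{equation}\label{Fb}
|\mathcal DF|+|\partial_u^3F|+|\partial_y^{k+1}F|\le C\quad\text{on }\R^2 .
\end{equation}

For a function $G$ on $\R^2$ put
\[
G^\flat(x)=\sum_{j\in\mathbb Z}G(x-j\ell,\,j/\rho).
\]
Suppose that $G$ vanishes outside a translate of $\Pi_N$ in the $y$ direction. Then at most $3\cdot4^N\rho$ terms are nonzero, and they live on nonoverlapping intervals of length $2^{N+1}$. As $N\le p$,
\begin{equation}\label{flat}
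\|G^\flat\|_p\le(6\cdot8^N\rho)^{1/p}\sup|G|\le48\,\rho^{1/p}\sup|G| .
\end{equation}

Take $f=F^\flat$. Shifting the summation index by the integer $\rho\xi$ shows that $f(\cdot+X)=F(\cdot,\cdot+\xi)^\flat$. Taylor's formula in $y$ then gives
\[
M_Xf-f+\tfrac12f''=(\mathcal DF)^\flat+\E\Big[\frac{\xi^{k+1}}{k!}\int_0^1(1-\theta)^k\big(\partial_y^{k+1}F(\cdot,\cdot+\theta\xi)\big)^\flat\,d\theta\Big].
\]
Also $f'''=(\partial_u^3F)^\flat$. By \eqref{test}, \eqref{Fb} and \eqref{flat}, $\|Tf-f\|_p\le C\rho^{1/p}$.

On the other hand, $\delta_{1/2}^2f(x)=N/2$ whenever $|x-j\ell|\le1/2$ for an integer $j$ with $|j|\le\rho$. These points form a set of measure at least $\rho$. Thus $\omega_2(f,1)_p\ge\frac N2\rho^{1/p}$, and $\Gamma_p(T,1)\ge cN\ge c\,\kappa_p(\ell)$.

\emph{Step 3: the lower bound for $\Gamma_p(\A_n^r,s)$.} We may assume that $b>0$. Let $f_0(x)=\cos(2\pi x/b)$. Here $Z$ takes values in $b\mathbb Z$ and $Y$ is symmetric. So
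\[
f_0-Tf_0=\zeta f_0,\qquad 0\le\zeta=1-\E\cos(2\pi Y/b)\le2\pi^2\sigma^2/b^2 .
\]
Also $\Delta_{b/2}^2f_0=4f_0$ and $b\le s$. For $p=\infty$ this gives $4\le\zeta\,\Gamma_p(T,s)$.

For $p<\infty$ use $f_L=\chi(\cdot/L)f_0$ with $L\to\infty$. For large $L$ we have $\|f_L\|_p\ge cL^{1/p}$. If $S$ is convolution with a finite measure $\mu$, dominated convergence gives
\[
\|Sf_L-\chi(\cdot/L)Sf_0\|_p\le L^{1/p}\int\|\chi(\cdot-y/L)-\chi\|_p\,d|\mu|(y)=o(L^{1/p}).
\]
Taking $S=I-T$ and $S=\Delta_{b/2}^2$, we again obtain $4\le\zeta\,\Gamma_p(T,s)$. Together with $\Gamma_p\ge1$, this completes the proof.
\end{proof}

\begin{remark}
Let $T=(\A_n^*)^r$ with fixed $q,\beta,B$. Then $m=r/(2n)$, and $s$ is a constant multiple of $\sqrt r/n$. By Theorems \ref{comp} and \ref{sharp}, the error $\|Tf-f\|_p$ is equivalent to
\[
\big\|f\big(\cdot+\tfrac r{2n}\big)-f\big\|_p+\omega_2\big(f,\tfrac{\sqrt r}n\big)_p,
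\]
uniformly in $f,n,r$, if and only if $1<p<\infty$. For $p=1$ and $p=\infty$ the best constant in the converse inequality has order $\ln(1+r)$. The same holds for $\overline{\A}_n^{\,r}$ with fixed weights, with its own shift $m$.
\end{remark}

Our last result shows that, for fixed $q$ and many equal layers, the error is asymptotically equal to that of a shifted Gauss--Weierstrass operator.

\begin{theorem}
Let $T=T_1^r$, where $T_1$ is one of $\A_n,\A_n^*,\overline{\A}_n$, and let $W=M_{m+s\gamma}$. For every $f\in L_p$, $1\le p\le\infty$,
\[
\|Tf-Wf\|_p\le\frac{C(1+|\ln q|)^3}{\sqrt r}\,\|Tf-f\|_p .
\]
Hence, for fixed $q$, the ratio $\|Wf-f\|_p/\|Tf-f\|_p$ tends to $1$ as $r\to\infty$, uniformly in $n,p,\beta,B$ and in all $f$ with $Tf\ne f$.
\end{theorem}

\begin{proof}
We use Lindeberg's replacement method. Let $W_1=M_{m/r+s\gamma/\sqrt r}$, so that $W=W_1^r$ and
\[
S:=T-W=\sum_{j=0}^{r-1}(T_1-W_1)\,T_1^jW_1^{r-1-j}.
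\]
The kernels of $T_1$ and $W_1$ have the same mean and variance. Taylor's formula about this mean gives $\|(T_1-W_1)g\|_p\le Cs^3r^{-3/2}\|g'''\|_p$. Therefore
\[
\|Sg\|_p\le Cs^3r^{-1/2}\|g'''\|_p .
\]

For $r\ge7$ let $k=\lfloor(r-1)/6\rfloor\ge r/12$. Each term of the sum contains $T_1^{3k}$ or $W_1^{3k}$ as a factor. By \eqref{k1} and $s\ge\sigma$, both $\|\partial T_1^k\|$ and $\|\partial W_1^k\|$ are at most $C/\sigma$. Hence $\|S\|\le C(s/\sigma)^3r^{-1/2}$. For $r<7$ this bound follows from $\|S\|\le2$.

So \eqref{key} applies with $c_0=c_1=C(s/\sigma)^3r^{-1/2}$. It remains to note that $s/\sigma\le1+|\ln q|$ by \eqref{ratio}.
\end{proof}

\end{document}
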